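# Local clustering of continuous curves with Dirichlet marginals: a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** A functional Dirichlet process with a Gaussian base measure gives each individual a Gaussian curve and has a Dirichlet process marginal at each site, but it clusters only whole curves. Hybrid Dirichlet priors cluster locally, but their curves jump. We ask when one prior can have Gaussian curves, Dirichlet marginals and local clusters. For a base measure of Matérn type, with smoothness $\nu$ and $r$ independent components, on a domain of any dimension, we prove that this is possible if $r\nu<1$ and impossible if $r\nu>1$. For scalar curves on a bounded interval, with Dirichlet process marginals, it is possible if and only if $\nu\le 1$. The impossibility extends to non-Gaussian differentiable curves with uniformly bounded marginal densities. We also give a criterion, sharp except at a critical exponent, for a stationary pattern of local ties to occur with positive probability on a bounded domain. For $r\nu<1$ and finite Dirichlet marginals on the line, we construct stationary priors whose partitions at distant sites are asymptotically independent.

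*Keywords*: Bayesian non-parametrics; Dependent random partitions; Dirichlet process; Gaussian process; Local clustering; Species sampling priors; Sticky flows

## 1. Introduction

In a Bayesian mixture model for functional data, the individual curves $\theta_1,\theta_2,\ldots$ are sampled from a random probability measure $G$. Three requirements on its prior are natural. Each curve should have a chosen law $G_0$, usually that of a continuous Gaussian process. The marginal $G_x$ at each site should be a Dirichlet process (DP), or another species sampling prior, so that the familiar predictive rule holds there. Finally, two individuals should be able to share a cluster on one part of the domain and not on another.

The functional DP (MacEachern, 1999; Gelfand *et al.*, 2005) meets the first two requirements, but its ties are global. Petrone *et al.* (2009) obtained local ties by recombining canonical curves through hidden labels; see also Duan *et al.* (2007) and Nguyen and Gelfand (2011). Their finite hybrid prior keeps finite Dirichlet marginals, but its curves jump where the label changes and no longer have law $G_0$. Continuous curves with local ties can be produced by branching (Neal, 2003) or by sharing spline coefficients (Toto and Canale, 2025), but these constructions do not provide Dirichlet marginals.

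The closest earlier result comes from stochastic flows. The sticky flows of Le Jan and Raimond (2004) give exchangeable Brownian motions on the circle that join and separate, and whose positions at each time are a sample from a DP. See also Le Jan and Lemaire (2004) and Howitt and Warren (2009). These constructions rest on the Markov property in one time variable. We know of no earlier example for non-Markov Gaussian curves or for surfaces, and of no result saying when an example cannot exist.

We show that, for base measures of Matérn type, the answer depends on the product $r\nu$ of the number of components and the smoothness. The obstruction is easy to describe. Under a species sampling marginal, two untied values are independent, so they lie within $\varepsilon$ of each other with probability $O(\varepsilon^r)$. Two curves that separate after a tie stay that close over a distance of about $\varepsilon^{1/\nu}$. These facts conflict when $r\nu>1$.

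The main work is the converse, because the law of a whole curve and the law of the whole population at every site must both be matched exactly. We first build Gaussian curves with prescribed ties. We then cancel their excess of nearly equal values with a second mixture component, chosen so that the law of each curve is preserved. This needs no Markov property, works in any dimension and also identifies which patterns of ties are possible.

Section 2 gives the definitions and Section 3 the results. Section 4 applies them to particular labelling priors, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2. Species sampling priors for continuous curves

Let $D$ be either $\mathbb R^p$ or a compact convex subset with non-empty interior. Let $C(D)$ be the space of continuous curves $D\to\mathbb R^r$. A *field of smoothness* $\nu>0$ has $r$ independent and identically distributed (IID) centred stationary Gaussian components, whose spectral density $f$ satisfies

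$$c_1(1+|\omega|)^{-2\nu-p}\le f(\omega)\le c_2(1+|\omega|)^{-2\nu-p}\tag{1}$$

for some $c_1,c_2>0$. Throughout, $G_0$ is the law of such a field, with unit variance and continuous $f$. All Matérn correlations are included, and the exponential correlation has $\nu=1/2$.

Let $\mathcal W$ be the law of random weights $w_1\ge w_2\ge\ldots\ge0$ with sum 1. The species sampling prior $\mathrm{SS}(\mathcal W,H)$ is the law of $\sum_jw_j\delta_{Z_j}$, where the $Z_j$ are IID from a non-atomic $H$, independently of the weights (Pitman, 1996). Poisson–Dirichlet weights give the DP. Ranked $\mathcal D(\alpha/k,\ldots,\alpha/k)$ weights give the finite Dirichlet prior $\mathrm{DP}_k$.

For a measure $G$ on $C(D)$, let $G_x$ be its image under $\theta\mapsto\theta(x)$. We call a random probability measure $G$, or its prior, *seamless* with weights $\mathcal W$ if

$$E(G)=G_0,\qquad G_x\sim\mathrm{SS}(\mathcal W,G_{0,x})\quad\text{for every }x\in D.\tag{2}$$

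The functional DP is seamless. A mixture of seamless priors with the same $\mathcal W$ is seamless.

Let $\theta_1,\theta_2,\ldots$ be IID from $G$, given $G$. Let $\Pi_n(x)$ be the partition of $\{1,\ldots,n\}$ defined by the ties among $\theta_1(x),\ldots,\theta_n(x)$. We say that $G$ *clusters locally* if

$$\Pr\{\theta_1(x)=\theta_2(x),\ \theta_1(y)\ne\theta_2(y)\}>0\quad\text{for some }x,y\in D.$$

If it does not, then by continuity a tie at a given site almost surely forces $\theta_1=\theta_2$. Each atom of $G_x$ then comes from a single curve, so $G=\sum_jw_j\delta_{\theta_j^*}$, with weights of law $\mathcal W$ that do not depend on the site.

## 3. Seamless hybrid priors

### 3.1. The threshold

**Theorem 1.** Let $G_0$ be as in Section 2, and suppose that $\Pr(w_2>0)>0$.

(a) If $r\nu>1$, no seamless prior clusters locally.

(b) If $r\nu<1$, some seamless prior with weights $\mathcal W$ clusters locally.

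(c) If $p=r=\nu=1$, $D$ is compact and $\Pr(w_3>0)>0$, some seamless prior with weights $\mathcal W$ clusters locally.

Thus a scalar Matérn process on a bounded interval admits local clustering with DP marginals exactly when it is not mean square differentiable. Part (a) is a case of a result that needs no Gaussian assumption.

**Theorem 2.** Let $G$ be a random probability measure on $C(D)$ with $G_x\sim\mathrm{SS}(\mathcal W,H_x)$ for every $x$, where the $H_x$ have uniformly bounded densities. Suppose that $\theta_1$ is almost surely differentiable, or almost surely locally Hölder of some order greater than $1/r$. Then $G$ does not cluster locally.

In particular, a dependent DP with such marginals, whose ranked weights change with $x$, cannot be the family of marginals of a random law on differentiable curves.

### 3.2. Possible patterns of ties

A *pattern* for $n$ individuals is a jointly measurable stationary random field $\Pi=(\Pi(x),x\in\mathbb R^p)$ of partitions of $\{1,\ldots,n\}$. Let $\Pi(x,t)$ be the finest partition that puts two individuals together whenever they are tied on a subset of positive Lebesgue measure of the open ball $B(x,t)$. By the Lebesgue density theorem, Fubini's theorem and stationarity, for each $x$ the partition $\Pi(x)$ is almost surely finer than every $\Pi(x,t)$.

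Let $K(x)$ and $K(x,t)$ be the numbers of blocks of $\Pi(x)$ and $\Pi(x,t)$. Define

$$\Lambda(x)=\int_0^1\{K(x)-K(x,t)\}\,\frac{dt}{t},\qquad \kappa(\Pi)=\sup\{\kappa>0:E\,e^{\kappa\Lambda(0)}<\infty\},\tag{3}$$

with $\sup\emptyset=0$. The variable $\Lambda(x)$ is large when clusters that are distinct at $x$ merge close to $x$.

We identify patterns that agree almost everywhere. We say that $G$ *carries* $\Pi$ if, for some $\varepsilon>0$,

$$\Pr(\Pi_n\in\cdot\,)\ge\varepsilon\Pr(\Pi|_D\in\cdot\,).$$

In words, the law of $\Pi$ is a mixture component of the law of the ties in the sample.

**Theorem 3.** Let $D$ be compact, $G_0$ be as in Section 2, $\Pi$ be a pattern and $\alpha>0$.

(a) If $E\,e^{r\nu\Lambda(0)}<\infty$, in particular if $r\nu<\kappa(\Pi)$, then some seamless prior with $\mathrm{DP}(\alpha G_{0,x})$ marginals carries $\Pi$.

(b) If $r\nu>\kappa(\Pi)$, no seamless prior, with any weights, carries $\Pi$.

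(c) If $r\nu<1$, there is one seamless prior with $\mathrm{DP}(\alpha G_{0,x})$ marginals under which, for every $n$, the law of $\Pi_n$ has full support for convergence in measure on $D$.

### 3.3. Stationary priors

The constant $\varepsilon$ above may be small. Local clustering need not, however, be a rare event. On the whole space it can occur almost surely and at a constant rate.

**Theorem 4.** Let $D=\mathbb R^p$, $G_0$ be as in Section 2 and $r\nu<1$.

(a) If $\Pr(w_2>0)>0$, there is a stationary seamless prior with weights $\mathcal W$ that clusters locally. If all the weights are almost surely positive, as for the DP, then $G$ can be chosen almost surely non-atomic.

(b) If $p=1$ and $2\le k<\infty$, there is a stationary seamless prior with $\mathrm{DP}_k(\alpha,G_{0,x})$ marginals and the following property. For each $n$ there are $C_n,c_n>0$ such that the law of $(\Pi_n(x),\Pi_n(y))$ is within total variation distance $C_ne^{-c_n|x-y|}$ of the product of its marginals.

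With DP weights in part (a), the sample follows the Pólya urn at each site and each curve has law $G_0$, yet no two curves are identical.

## 4. Applications to labelling priors

### 4.1. Irregular boundaries and multiple splits

Take $n=2$. Suppose that $\Pr\{K(x,t)<K(x)\}$ is of exact order $t^c$, as is typical of a tie region whose boundary has dimension $p-c$. Then $\kappa(\Pi)=c$. Theorem 3 therefore identifies $p-r\nu$ as the critical dimension of a cluster boundary: smoother curves require more regular boundaries.

Next, suppose that one cluster splits into $s+1$ clusters inside each ball of a uniformly shifted periodic array of separated balls. There $\Lambda(x)=s\log^+(1/d)$, where $d$ is the distance to the boundary, so $\kappa(\Pi)=1/s$. For scalar curves, such a three-way split can be carried if $\nu<1/2$ and cannot if $\nu>1/2$.

### 4.2. The copula model for the label process

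Petrone *et al.* (2009) draw the label functions $\gamma_i$ from a random measure with a $\mathrm{DP}(\alpha q)$ prior. Here $q$ is the law of $\lceil k\,\Phi\{L(x)\}\rceil$, $L$ is a scalar Gaussian field of unit variance and $\Phi$ is the standard normal distribution function. Let $\Pi(x)$ record the ties among $\gamma_1(x),\ldots,\gamma_n(x)$.

**Proposition 1.** If $L$ has smoothness $\nu_q$, $n\ge2$ and $2\le k<\infty$, then $\kappa(\Pi)=\min(\nu_q,1)$.

On a compact domain, the ties of this hybrid prior can therefore be carried by a seamless prior with DP marginals if $r\nu<\min(\nu_q,1)$. They cannot if the reverse strict inequality holds.

## 5. Final remarks

We have not decided the critical case $r\nu=1$ beyond Theorem 1(c), nor the general case $r\nu=\kappa(\Pi)$. Asymptotic independence of the partitions is proved only on the line and for finitely many species. Our constructions establish existence. We have not optimized the rate of recombination or developed posterior computation for them.

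## Appendix A: Proofs

We write $\mathcal L(X)$ for the law of $X$, and $\mathcal L(X;E)=\Pr(X\in\cdot\,,E)$. Inequalities between measures are setwise, and those between matrices are in the positive semidefinite order. For a $b\times b$ matrix $\Sigma$, $\mathcal N(\Sigma)$ is the law of $b$ vectors in $\mathbb R^r$ whose $r$ co-ordinates give independent $N_b(0,\Sigma)$ vectors. The matrix of ones is $J$. Positive constants $c$ and $C$ may change from line to line.

We use two standard facts (Bogachev, 1998; Adler and Taylor, 2007).

(i) A field of smoothness $\nu$ has $C^\beta$ paths for every non-integer $\beta<\nu$. Its $C^\beta$ norm on a compact set has all moments.

(ii) The Cameron–Martin space of a stationary Gaussian field $R$ with spectral density $g>0$ has squared norm proportional to $\int|\hat h|^2/g$. For $h$ in this space, $\mathcal L(R+h)$ has density $\exp\{I(h)-\|h\|^2/2\}$ with respect to $\mathcal L(R)$, where $I$ is a linear isometry into centred Gaussian variables.

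### A.1. Proof of Theorem 2

Put $\Delta=\theta_1-\theta_2$. Given that they are untied, $\theta_1(z)$ and $\theta_2(z)$ are IID from $H_z$. Hence

$$\Pr\{0<|\Delta(z)|\le\varepsilon\}\le C\varepsilon^r.\tag{4}$$

Fix a segment $I$ from $x$ to $y$. Consider a realization in which the zero set of $\Delta$ in $I$ has positive length but is not all of $I$. Let $F$ be the support of length measure restricted to this zero set. Then $F$ is closed, non-empty and has no isolated points. Also $\Delta=0$ on $F$, and $\Delta\neq0$ almost everywhere on $I\setminus F$.

Some component of $I\setminus F$ has an end point $z\in F$. Along $I$ we have $|\Delta(z')|=o(|z'-z|^{1/r})$. This is immediate in the Hölder case. In the differentiable case it holds because $z$ is a limit of other zeros, so the derivative along $I$ vanishes at $z$. Consequently

$$\varepsilon^{-r}\,\mathrm{length}\{z'\in I:0<|\Delta(z')|\le\varepsilon\}\to\infty\qquad(\varepsilon\to0).$$

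By (4) and Fatou's lemma, such realizations have probability 0.

Let $A$ be the event that $\Delta\equiv0$ on $I$. Fubini's theorem now gives $\Pr\{\Delta(z)=0\}=\Pr(A)$ for almost every $z\in I$. The left side equals $E(\sum_jw_j^2)$ for every $z$, so the identity also holds at $z=x$. Since $A\subset\{\Delta(x)=0\}$, a tie at $x$ almost surely implies a tie at $y$. ∎

### A.2. Two Gaussian lemmas

The first lemma finds a mixture component of a Gaussian law in which a random constant accounts for almost all the variance. Its last step is the usual symmetrization of the Cameron–Martin formula.

**Lemma 1.** Let $F$ be the law, on a compact set $Q$, of a field of smoothness $\nu$, and let $N>0$. There are a field $R$ of smoothness $\nu$ and variance $\tau^2$, a number $\sigma^2\ge N\tau^2$ and $\delta\in(0,1)$ such that

$$\delta F_1\le F,\qquad F_1=\mathcal L(R+\sigma\xi),$$

where $\xi\sim N_r(0,I)$ is independent of $R$.

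*Proof.* It suffices to treat one component, with spectral density $g$. Fix an integer $s\ge\nu+p/2$. For $0<\lambda\le1/2$ put

$$m(\omega)=(1-\lambda)(1+\lambda^2|\omega|^2)^{-s}.$$

Let $R$ and $L$ be independent, with spectral densities $(1-m)g\ge\lambda g$ and $mg$. Then $F=\mathcal L(R+L)$, $R$ has smoothness $\nu$, and $\tau^2\to0$ as $\lambda\to0$.

Take $\chi\in C_c^\infty(\mathbb R^p)$ equal to 1 on $Q$. Its Cameron–Martin norm for $L$ is bounded uniformly in $\lambda$, because $m\ge(1+|\omega|^2)^{-s}/2$. Let $\sigma$ be the reciprocal of this norm, and fix $\lambda$ so small that $\sigma^2\ge N\tau^2$. We can write $L=\sigma\xi\chi+L'$, where $\xi$ is standard normal and $L'$ is centred Gaussian and independent of $\xi$.

Since $\int|\omega|^{2s}mg<\infty$, the function $\chi L'$ lies almost surely in the Sobolev space $H^s$, and hence in the Cameron–Martin space of $R$. For $h$ in that space, fact (ii) and $\cosh\ge1$ give

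$$\tfrac12\{\mathcal L(R+h)+\mathcal L(R-h)\}\ge e^{-\|h\|^2/2}\mathcal L(R).$$

Averaging over the symmetric variable $h=\chi L'$ gives $\mathcal L(R+L')\ge\delta\,\mathcal L(R)$ on $Q$, for some $\delta>0$. Now add $\sigma\xi$. ∎

The second lemma produces prescribed ties by sharing local basis coefficients, as spline models do (Toto and Canale, 2025). Here the sharing takes place at all scales, which gives the density bound in part (c).

**Lemma 2.** Let $R$ have smoothness $\nu$ and variance $\tau^2$. Let $\Pi$ be a pattern with $E\,e^{r\nu\Lambda(0)}<\infty$. There are continuous fields $R_1,\ldots,R_n$ with the following properties.

(a) Given $\Pi$, each $R_i$ has the law of $R$.

(b) For each $x$, the ties among the $R_i(x)$ are almost surely those of $\Pi(x)$. The law of $(\Pi(x),R_1(x),\ldots,R_n(x))$ does not depend on $x$.

(c) On $\{K(x)=b\}$, list the $b$ distinct values in order of first appearance. For any $\Sigma\ge b\tau^2I_b$, their law restricted to this event is at most $C\,\mathcal N(\Sigma)$, where $C$ may depend on $\Sigma$.

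*Proof.* Fix a non-zero $\psi\in C_c^\infty\{B(0,1/2)\}$. Let $W_1,\ldots,W_n$ be independent $\mathbb R^r$-valued white noises on $\mathbb R^p\times(0,1)$, with intensity $dy\,dt/t$, independent of $\Pi$. Let $\ell_i(y,t)$ be the least element of the block of $\Pi(y,t/2)$ that contains $i$. Define

$$V_i(x)=c_0\sum_{l=1}^n\int 1\{\ell_i(y,t)=l\}\,t^{\nu-p/2}\,\psi\!\left(\frac{x-y}{t}\right)W_l(dy,dt).$$

Given $\Pi$, the noise $\sum_l1\{\ell_i=l\}W_l$ is again white. So $V_i$ is conditionally stationary Gaussian, with spectral density

$$Cc_0^2\int_0^1t^{2\nu+p}|\hat\psi(t\omega)|^2\,\frac{dt}{t}\le Cc_0^2(1+|\omega|)^{-2\nu-p}.$$

For small $c_0$ this is below the spectral density of $R$. Let $S$ be an independent stationary Gaussian field whose spectral density is the difference, and set $R_i=S+V_i$, taking continuous versions. This proves (a), and the construction is stationary.

Only points $(y,t)$ with $|x-y|<t/2$ contribute at $x$. For these, $x\in B(y,t/2)\subset B(x,t)$. Hence, almost surely,

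$$\Pi(x)\text{ is finer than }\Pi(y,t/2),\text{ which is finer than }\Pi(x,t).\tag{5}$$

The first relation shows that individuals tied in $\Pi(x)$ have equal values at $x$.

Suppose that $K(x)=b$. Let $\Gamma$ be the conditional covariance matrix, given $\Pi$, of one component of the values of the $b$ blocks. For $1\le j\le b$ put

$$T_j=\min[1,\inf\{t:K(x,t)\le b-j\}],$$

so that $\Lambda(x)=\sum_j\log(1/T_j)$. In particular every $T_j$ is almost surely positive.

The partition $\Pi(x,T_j/2)$ has at least $b-j+1$ blocks. Choose one individual from each. By (5), these individuals use different white noises at every contributing point with $t\le T_j/2$. Their covariance matrix, which is a principal submatrix of $\Gamma$, is therefore at least $cT_j^{2\nu}I$. By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $\Gamma$ is at least $cT_j^{2\nu}$. Thus

$$\det\Gamma\ge c\,e^{-2\nu\Lambda(x)}>0,$$

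which completes (b).

Finally, $\Gamma$ has trace $b\tau^2$, so $\Gamma\le\Sigma$. Comparing densities,

$$\mathcal N(\Gamma)\le(\det\Sigma/\det\Gamma)^{r/2}\mathcal N(\Sigma)\le Ce^{r\nu\Lambda(x)}\mathcal N(\Sigma).$$

Taking expectations gives (c). ∎

### A.3. Proof of Theorem 3

*Part (a).* Apply Lemma 1 to $G_0$, with $N=2n$. The functional DP is the normalization of a gamma random measure $\sum_jv_j\delta_{X_j}$, whose points $(v_j,X_j)$ form a Poisson process of intensity $\alpha v^{-1}e^{-v}dv\,G_0(d\theta)$ (Ferguson, 1973). Let $U$ be the uniform law on $[1,2n]$. For small $\lambda>0$, this intensity is at least $\lambda U\otimes F_1$.

The gamma measure is therefore a sum $\eta'+\eta$ of independent measures, where $\eta$ has a Poisson($\lambda$) number of points, IID from $U\otimes F_1$. Let $p_b>0$ be the probability that this number is $b$. We shall replace $\eta$ by another measure.

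Let $\mathcal S$ be the operation on laws that adds one common independent $N_r(0,\tau^2I)$ vector to all $b$ values and leaves the weights alone. Given $b$ points, the weights of $\eta$ and its values at $x$ have law

$$U^b\otimes\mathcal N\{(\sigma^2+\tau^2)I_b\}=\mathcal S\rho_b,\qquad \rho_b=U^b\otimes\mathcal N(\Sigma_b),$$

where $\Sigma_b=(\sigma^2+\tau^2)I_b-\tau^2J\ge n\tau^2I_b$ for $b\le n$.

Take the $R_i$ from Lemma 2. Independently, take $a\sim N_r(0,\tau^2I)$ and $v_1,\ldots,v_n$ IID uniform on $[1,2]$. Put

$$\eta^*=\sum_{i=1}^nv_i\,\delta_{R_i+a}.$$

Let $\mu_b$ be the joint law, restricted to $\{K(x)=b\}$, of the sums of the $v_i$ over the blocks of $\Pi(x)$ and the corresponding values $R_i(x)$. It does not depend on $x$. The part of the law of $\eta^*_x$ with $b$ atoms is described by $\mathcal S\mu_b$.

Given $\Pi(x)$, the block sums are independent of each other and of the values, and they have densities at most 1 on $[1,2n]$. Lemma 2(c) therefore gives $\mu_b\le C\rho_b$. For small $\varepsilon>0$, the measures

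$$\varphi_b=p_b\rho_b-\varepsilon\mu_b,\qquad1\le b\le n,$$

are non-negative. Define $\tilde\eta$, independently of $\eta'$, as the following mixture.

(1) With probability $\varepsilon$, it is $\eta^*$.

(2) For $1\le b\le n$, with probability equal to the mass of $\varphi_b$, draw $(v_j,a_j)_{j\le b}$ from the normalization of $\varphi_b$. Set $\tilde\eta=\sum_jv_j\delta_{R+a_j}$, using one independent copy of $R$.

(3) For $b=0$ or $b>n$, with probability $p_b$, it is distributed as $\eta$ given $b$ points.

These probabilities sum to 1. Since $\varepsilon\mathcal S\mu_b+\mathcal S\varphi_b=p_b\mathcal S\rho_b$, the measure $\tilde\eta_x$ has the law of $\eta_x$ for every $x$. Writing $|\cdot|$ for total mass, it follows that

$$G=(\eta'+\tilde\eta)/(|\eta'|+|\tilde\eta|)$$

has $\mathrm{DP}(\alpha G_{0,x})$ marginals.

We next compare $E(G)$ with the mean $G_0$ of the functional DP. The contribution of $\eta'$ is unchanged, because $|\tilde\eta|$ and $|\eta|$ have the same law. Every curve in $\eta$ or $\tilde\eta$ is the sum of a random constant and a field which, given that constant and all the weights, has the law of $R$. Hence

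$$E\frac{\eta}{|\eta'|+|\eta|}=\mathcal L(R)*m,\qquad E\frac{\tilde\eta}{|\eta'|+|\tilde\eta|}=\mathcal L(R)*\tilde m,$$

for finite measures $m$ and $\tilde m$ on the constants. Their marginals at $x$ agree, so $N_r(0,\tau^2I)*m=N_r(0,\tau^2I)*\tilde m$. Taking Fourier transforms gives $m=\tilde m$. Thus $E(G)=G_0$.

Finally, in case (1), the conditional probability that $\theta_i$ is drawn from the $i$th term of $\eta^*$, for every $i\le n$, is $\prod_iv_i/(|\eta'|+\sum_iv_i)^n$. This is positive and independent of $\Pi$ and the $R_i$. When it happens, $\Pi_n=\Pi$ almost everywhere, by Lemma 2(b) and Fubini's theorem. So $G$ carries $\Pi$.

*Part (b).* Let $G$ be seamless. Fix a non-integer $\beta<\nu$ and $\kappa<r\beta$. Choose $B(x_0,2t_0)\subset D$, with $t_0\le1$. Define $K(x)$ and $K(x,t)$ from the sample pattern $\Pi_n$, and let $\Lambda_0(x)$ be the integral in (3) over $(0,t_0)$. For almost every $x\in B(x_0,t_0)$, $\Pi_n(x)$ is almost surely finer than every $\Pi_n(x,t)$. Fix such an $x$.

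Let $M$ be the sum of the $C^\beta$ norms of $\theta_1,\ldots,\theta_n$. It has all moments, since each curve has law $G_0$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, all derivatives of $\theta_i-\theta_{i'}$ of order less than $\beta$ vanish almost everywhere on the tie set of $i$ and $i'$. If this set has positive measure in $B(x,t)$, Taylor's formula gives

$$|\theta_i(x)-\theta_{i'}(x)|\le CMt^\beta.\tag{6}$$

Suppose that $\Pi_n(x)=\pi$, with $b$ blocks. Give each pair of blocks an edge length: the infimum of the $t$ for which members of the two blocks are tied on a set of positive measure in $B(x,t)$, truncated at $t_0$. Let $T_1,\ldots,T_{b-1}$ be the edge lengths of a minimal spanning tree, in increasing order. Then $\Lambda_0(x)=\sum_j\log(t_0/T_j)$. The values at the ends of the $j$th edge differ by at most $CMT_j^\beta$. This follows from (6) if $T_j<t_0$, and from the definition of $M$ otherwise.

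Given $\Pi_n(x)=\pi$, the $b$ distinct values are IID standard normal vectors. Take non-negative integers $l_j$ with sum $l$. Summing over the possible trees and integrating out their leaves in turn gives, for $m\ge1$,

$$\Pr\{\Pi_n(x)=\pi,\ T_j\le t_02^{-l_j}\text{ for all }j\}\le Cm^{rn}2^{-r\beta l}+\Pr(M>m).$$

Choose $m=2^{\epsilon l}$, with $0<rn\epsilon<r\beta-\kappa$. Since $M$ has all moments, the right side is at most $C2^{-(r\beta-rn\epsilon)l}$. In particular each $T_j$ is almost surely positive. Multiplying by $2^{\kappa(l+n)}$ and summing over $(l_j)$ and $\pi$ bounds $E\,e^{\kappa\Lambda_0(x)}$ uniformly in $x$. Therefore

$$E\int_{B(x_0,t_0)}e^{\kappa\Lambda_0(x)}\,dx<\infty.$$

This integral depends on the pattern only up to null sets. If $G$ carries $\Pi$, the same expectation is finite for $\Pi$. Stationarity and the bound $\Lambda-\Lambda_0\le n\log(1/t_0)$ then give $\kappa(\Pi)\ge\kappa$. Letting $\beta$ increase to $\nu$ and $\kappa$ to $r\nu$ proves (b).

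*Part (c).* Consider deterministic fields of partitions that consist of singletons outside finitely many disjoint closed balls in $D$. Inside each ball there are finitely many concentric spheres, and crossing each sphere inwards merges two blocks. With rational centres and radii this family is countable. It is dense for convergence in measure, by the Vitali covering and Lebesgue density theorems, since the shells between spheres can be arbitrarily thin.

Extend such a field periodically, with a large period, and shift it uniformly. A sufficiently small ball meets at most one sphere. So $\Lambda(x)\le C+\log^+(1/d)$, where $d$ is the distance to the nearest sphere. Hence $\kappa(\Pi)\ge1$, and part (a) applies. Small shifts give fields close in measure to the original one. A mixture of the resulting priors, over all $n$ and all members of the family, has the required support. ∎

### A.4. Proof of Theorem 4

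We first split $G_0$ into independent local pieces and a remainder of small variance. The argument is a variant of localization by a quadratic partition of unity.

Fix a smooth $\chi$ supported in $(-3/4,3/4)^p$, equal to 1 on $[-1/4,1/4]^p$, with $\sum_{z\in\mathbb Z^p}\chi(x-z)^2=1$. Put $\chi_z(x)=\chi(x/T-z)$. We call the support of $\chi_z$ *window* $z$. Where $\chi_z=1$, all the other $\chi_{z'}$ vanish.

**Lemma 3.** For any $v_0<1$ there are $T>0$ and $v\in(v_0,1)$ such that

$$G_0=\mathcal L\Big(S+\sum_z\chi_zY_z\Big).$$

Here the $Y_z$ are IID fields of smoothness $\nu$ and variance $v$. The field $S$ is independent of them, continuous and centred Gaussian, with IID components of variance $1-v$ at every site.

*Proof.* Choose a continuous even $f_1\le f$ that satisfies (1), equals $f$ on a large ball and equals $c_1(1+|\omega|)^{-2\nu-p}$ outside a larger one. We can arrange that $\int f_1>v_0$. The function

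$$e(\zeta)=\sup_\omega\left|\{f_1(\omega)/f_1(\omega-\zeta)\}^{1/2}-1\right|$$

tends to 0 as $\zeta\to0$ and grows at most polynomially.

For a finitely supported signed measure $\mu$, put $\|\mu\|^2=\int|\hat\mu|^2f_1$, and define $u\in L^2$ by $\hat u=f_1^{1/2}\hat\mu$. Then

$$d_z(\omega):=f_1^{1/2}(\omega)\widehat{\chi_z\mu}(\omega)-\widehat{\chi_zu}(\omega)=(2\pi)^{-p}\int F_\omega(\zeta)e^{-iz\cdot\zeta}d\zeta,$$

where

$$F_\omega(\zeta)=\left[\{f_1(\omega)/f_1(\omega-\zeta/T)\}^{1/2}-1\right]\hat\chi(\zeta)\,\hat u(\omega-\zeta/T).$$

The $d_z(\omega)$ are the Fourier coefficients of the periodization of $F_\omega$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_z|d_z(\omega)|^2\le C\int(1+|\zeta|)^{p+1}|F_\omega(\zeta)|^2d\zeta.$$

Integrating over $\omega$,

$$\sum_z\|d_z\|_2^2\le C\|\mu\|^2\int(1+|\zeta|)^{p+1}|\hat\chi(\zeta)|^2e(\zeta/T)^2d\zeta=o(1)\|\mu\|^2$$

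as $T\to\infty$, uniformly in $\mu$. Also $\sum_z\|\widehat{\chi_zu}\|_2^2=\|\mu\|^2$. Hence $\sum_z\|\chi_z\mu\|^2\le\{1+o(1)\}\|\mu\|^2$.

Give the $Y_z$ the spectral density $(1-\epsilon)f_1$, with $\epsilon>0$ so small that $v=(1-\epsilon)\int f_1>v_0$. For large $T$, the covariance of $G_0$ minus that of $\sum_z\chi_zY_z$ is positive semidefinite. Take it as the covariance of $S$. The increments of $S$ have variances no larger than those of $G_0$, so $S$ has a continuous version. ∎

**Lemma 4.** Let $F$ be the law, on a compact cube $Q$, of a field of smoothness $\nu<1/r$ and variance $v$. Let $A$ be a positive definite $k\times k$ correlation matrix, with $k\ge2$. Let $H\subset\mathbb R^p$ be an open ball, and let $\rho>0$. There are random continuous curves $Y_1,\ldots,Y_k,Y_1',Y_2'$ with the following properties.

(a) Each has law $F$, and $(Y_1(x),\ldots,Y_k(x))\sim\mathcal N(vA)$ for every $x\in Q$.

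(b) On an event of positive probability, $(Y_1',Y_2')$ equals $(Y_2,Y_1)$ on $H+u$ and $(Y_1,Y_2)$ elsewhere, for a random $u$ with $|u|<\rho$. Off this event, $(Y_1',Y_2')=(Y_1,Y_2)$.

*Proof.* Repeat $H$ periodically, and shift the result by a vector $u$ uniform on a period cube centred at 0. Call this random set $O$. Take the period so large that the copies are separated and, when $|u|<\rho$, no copy other than $H+u$ meets $Q$.

Define a pattern on $\{1,\ldots,k,1',2'\}$. Outside $O$, tie $1'$ to 1 and $2'$ to 2. Inside $O$, tie $1'$ to 2 and $2'$ to 1. The others are singletons. Then $K(x)=k$ and $\Lambda(x)=\log^+\{1/\mathrm{dist}(x,\partial O)\}$, so $E\,e^{r\nu\Lambda(0)}<\infty$.

Apply Lemma 1 with $N$ so large that

$$\Sigma=(\sigma^2+\tau^2)A-\tau^2J\ge k\tau^2I,$$

and then apply Lemma 2. The law $\mu$ of $(R_1(x),\ldots,R_k(x))$ is at most $C\mathcal N(\Sigma)$. So $\varphi=\mathcal N(\Sigma)-\varepsilon\mu$ is non-negative for small $\varepsilon>0$. Define curves $Z_j$ as follows.

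(1) With probability $\varepsilon$, set $Z_j=R_j+a$ for all $k+2$ indices, with an independent $a\sim N_r(0,\tau^2I)$. If $|u|\ge\rho$, replace $(Z_{1'},Z_{2'})$ by $(Z_1,Z_2)$.

(2) Otherwise, draw $(a_1,\ldots,a_k)$ from the normalization of $\varphi$. Set $Z_j=R+a_j$, using one independent copy of $R$, and set $(Z_{1'},Z_{2'})=(Z_1,Z_2)$.

At every site, $(Z_j(x))_{j\le k}$ has law $\mathcal N(\Sigma+\tau^2J)=\mathcal N\{(\sigma^2+\tau^2)A\}$. Each $Z_j$ is distributed as $R$ plus an independent constant. Its law at one site forces that constant to be $N_r(0,\sigma^2I)$, so $Z_j\sim F_1$ for $j\le k$. By Lemma 2(a), $Z_{1'}$ and $Z_{2'}$ have the same laws as $Z_1$ and $Z_2$.

Let $F^A$ be the law of $A^{1/2}$ applied to $k$ IID curves from $F$, and define $F_1^A$ likewise. Then $\delta^kF_1^A\le F^A$. With probability $\delta^k$, let the $Y$s be the $Z$s. Otherwise, draw $(Y_1,\ldots,Y_k)$ from the normalization of $F^A-\delta^kF_1^A$, and set $Y_j'=Y_j$.

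The vector $(Z_1,\ldots,Z_k)$ has the same single-curve and single-site marginals as $F_1^A$. So $(Y_1,\ldots,Y_k)$ has those of $F^A$, which proves (a). Part (b) follows from Lemma 2(b) and continuity. ∎

*Canonical curves.* Fix $k\ge2$, and apply Lemma 3 with $v_0=1-1/k$. Then $A=\{I-(1-v)J\}/v$ is a positive definite correlation matrix. For each $z$, take an independent copy $(Y_{z,j},Y'_{z,j})$ of the system in Lemma 4 on $[-T,T]^p$, translated by $Tz$. Call window $z$ *active* if the event in Lemma 4(b) occurs. Using one common $S$, put

$$X_j=S+\sum_z\chi_zY_{z,j},\qquad j=1,\ldots,k.$$

At each site, these values have law $\mathcal N\{(1-v)J+vA\}=\mathcal N(I)$. They are therefore IID from $G_{0,x}$.

The priors constructed below are invariant under translations by $T\mathbb Z^p$. An independent uniform translation makes them stationary and preserves (2).

*Part (a).* Take $k=2$, $H=B(0,T/8)$ and $\rho=T/16$. Every exchange then takes place where the corresponding $\chi_z$ equals 1. For $e\in\{0,1\}^{\mathbb Z^p}$, define $X_j^e$ by using $Y'_{z,j}$ in place of $Y_{z,j}$ whenever $e_z=1$. For each fixed $e$, $X_j^e$ has law $G_0$.

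For $w\ge w'>0$, define the random measure

$$M(w,w')=w\int\delta_{X_1^e}\,P_{w'/(2w)}(de)+w'\int\delta_{X_2^e}\,P_{1/2}(de),$$

where the $e_z$ are IID Bernoulli($s$) under $P_s$. Put $M(w,0)=w\delta_{X_1}$. The mean of $M(w,w')$ is $(w+w')G_0$. At a site where an exchange occurs, mass $w'/2$ moves in each direction. So its marginal at every $x$ is $w\delta_{X_1(x)}+w'\delta_{X_2(x)}$.

Take independent copies $M_l$, independent of the weights, and set $G=\sum_lM_l(w_{2l-1},w_{2l})$. This is seamless.

With positive probability, window 0 of the first copy is active and two individuals are drawn from the first term of $M_1$, with different values of $e_0$. They are tied outside the exchange balls, and almost surely untied at any given site of $B(0,T/16)$. So $G$ clusters locally, also after the uniform translation.

In each copy, infinitely many windows are almost surely active. If all the weights are positive, every Bernoulli parameter lies in $(0,1)$, and hence $G$ is non-atomic.

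*Part (b).* Take $H=(0,3T)$ and $\rho=T/8$. Set $Y'_{z,j}=Y_{z,j}$ for $j>2$, and permute the $k$ indices independently and uniformly in each window. An active window now has a *seam*: a point $s_z$ with $|s_z-Tz|<T/8$, and a uniformly chosen pair $j<j'$ whose primed curves are exchanged to the right of $s_z$. In the other windows put $s_z=Tz$.

We move mass across seams by beta splitting, as in Le Jan and Lemaire (2004). Let the $U_z$ be IID beta($\alpha/k,\alpha/k$). An individual enters window $z$ with a label $\gamma_z$. If this label belongs to the pair at a seam, then $\gamma_{z+1}=j$ with probability $U_z$, and $\gamma_{z+1}=j'$ otherwise. In all other cases $\gamma_{z+1}=\gamma_z$.

The individual uses $Y'_{z,\gamma_z}$ if its label changes, and $Y_{z,\gamma_z}$ if not. Its curve is $S$ plus the sum of the chosen pieces, multiplied by the $\chi_z$. This curve is continuous and equals $X_{\gamma_z}$ on $[s_{z-1},s_z]$.

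At a seam, the label probabilities $(w_j,w_{j'})$ become $(w_j+w_{j'})(U_z,1-U_z)$. This preserves the $\mathcal D(\alpha/k,\ldots,\alpha/k)$ law. Conditionally on $S$ and all the window systems, we can therefore construct a two-sided sequence $w^{(z)}$ that obeys these updates, in which each $w^{(z)}$ is Dirichlet and independent of $(U_{z'})_{z'\ge z}$.

Given all these variables, let $(\gamma_z)$ be the Markov chain above, with marginals $w^{(z)}$, and let $G$ be the law of the resulting curve. On $[s_{z-1},s_z]$ we have $G_x=\sum_jw_j^{(z)}\delta_{X_j(x)}$. The weights are Dirichlet given the curves and the seams, so $G_x$ is $\mathrm{DP}_k$.

To compute $E(G)$, start at any window $z_0$ and integrate out the weights and the $U_z$. The label $\gamma_{z_0}$ is uniform and independent of the window systems. In each window from then on, an independent fair coin chooses between $Y_{z,\gamma_z}$ and $Y'_{z,\gamma_z}$, which coincide if the label is not involved in a seam. The entering label and the earlier pieces are independent of the system in window $z$. So the chosen pieces are IID with law $F$, and are independent of $S$. Since $z_0$ is arbitrary, Lemma 3 gives $E(G)=G_0$.

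Finally, after integrating out $G$, the labels of $n$ individuals form a stationary Markov chain on $\{1,\ldots,k\}^n$. It is irreducible, since a seam can reassign in any way the individuals that hold either of its labels. It is aperiodic, since the labels can stay unchanged. It therefore mixes exponentially fast. The partition $\Pi_n(x)$ is almost surely determined by $s_z$ and the labels that enter and leave the nearest window $z$, so the required bound follows. It survives the uniform translation, because the law of $\Pi_n(x)$ does not depend on $x$. ∎

### A.5. Proof of Theorem 1

Part (a) follows from Theorem 2 and fact (i).

For part (b), take the prior of Theorem 4(a). Let $h(u)$ be the probability that $\theta_1$ and $\theta_2$ are tied at exactly one of the sites 0 and $u$. By stationarity, $h$ is subadditive. It is not identically 0, so it is positive for some arbitrarily small $u$. The restriction of the prior to $D$ therefore clusters locally.

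For part (c), choose $t>0$ so that $m(\omega)=\frac34e^{-t\omega^2}$ satisfies $\int mf=1/2$. Let $L$ and $S$ be independent, with spectral densities $mf$ and $(1-m)f$. Then $L$ is smooth and $S$ has smoothness 1. Put

$$X_1=S+L,\qquad X_2=S-L,\qquad X_3=S+|L|,\qquad X_4=S-|L|.$$

Both $X_1$ and $X_2$ have law $G_0$. At each site their values are uncorrelated, and hence independent. The curves $X_3$ and $X_4$ are their maximum and minimum.

Let $E$ be the event that $L$ has exactly one zero $z$ in $D$, that it is interior, and that $a=|L'(z)|\in(0,a_0]$. Since $mf>0$, the law of $L$ has full support in $C^1(D)$, so $\Pr(E)>0$. By Rice's formula, $\mathcal L(z;E)$ has a bounded density. We claim that, for small $a_0$,

$$\mathcal L(X_3;E)\ll G_0,\qquad\mathcal L(X_4;E)\ll G_0.\tag{7}$$

The proof is the second moment argument familiar from Gaussian multiplicative chaos.

Let $k_z(x)=-e^{-|x-z|}$. On $E$, the function $|L|-ak_z$ has a Lipschitz derivative on $D$, so it extends to an element of the Cameron–Martin space of $S$. Given $L$, the laws of $S+|L|$ and $S+ak_z$ on $D$ are thus equivalent. Also $\mathcal L(S)$ is equivalent to $G_0$ on $D$, because $L$ is smooth.

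Write $S=S_0+S_1$, with independent terms, where $S_0$ has spectral density $c(1+\omega^2)^{-3/2}$. For the first relation in (7), it is now enough to show that $\mathcal L(S_0+ak_z;E)\ll\mathcal L(S_0)$.

Let $k_z^h$ be the convolution of $k_z$ with the $N(0,h)$ density. In the Cameron–Martin space of $S_0$,

$$\langle k_z^h,k_{z'}^h\rangle=C\int\frac{\cos\{\omega(z-z')\}}{(1+\omega^2)^{1/2}}\,e^{-h\omega^2}d\omega=C'E_\xi\,K_0\big(|z-z'+\sqrt{2h}\,\xi|\big).$$

Here $\xi$ is standard normal, and the modified Bessel function satisfies $0\le K_0(s)\le C+\log^+(1/s)$. Let primes denote an independent copy of $(a,z,E)$. By fact (ii) and Jensen's inequality, the density of $\mathcal L(S_0+ak_z^h;E)$ with respect to $\mathcal L(S_0)$ has second moment

$$E\big[\exp\{aa'\langle k_z^h,k_{z'}^h\rangle\};E\cap E'\big]\le\sup_yE\big[\exp\{C'a_0^2K_0(|z-y|)\};E\big].$$

The right side does not depend on $h$, and it is finite if $C'a_0^2<1$. These laws converge weakly to $\mathcal L(S_0+ak_z;E)$ as $h\to0$, so the limit also has a square integrable density. This proves the first relation in (7). The second follows by symmetry.

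Let $g_3$ and $g_4$ be the densities in (7). Choose $M\ge1$ so that

$$E_1=E\cap\{g_3(X_3)\le M,\ g_4(X_4)\le M\}$$

has positive probability. The signed measure

$$\zeta=\mathcal L(X_3;E_1)+\mathcal L(X_4;E_1)-\mathcal L(X_1;E_1)-\mathcal L(X_2;E_1)$$

satisfies $\zeta\le2MG_0$, and $\zeta_x=0$ for every $x$. With $\varepsilon=1/(2M)$, it follows that $G_0-\varepsilon\zeta$ is a probability measure with the same single-site marginals as $G_0$.

Let $\theta_1^*=X_1$ and $\theta_2^*=X_2$. Independently, draw $\theta_3^*$ from $G_0-\varepsilon\zeta$, the other $\theta_j^*$ from $G_0$, and the weights from $\mathcal W$. Define

$$G=\sum_jw_j\delta_{\theta_j^*}+\varepsilon w_31_{E_1}(\delta_{X_3}+\delta_{X_4}-\delta_{X_1}-\delta_{X_2}).$$

This is a probability measure, because $w_1\ge w_2\ge w_3$. The second term has zero marginal at every site, so $G_x\sim\mathrm{SS}(\mathcal W,G_{0,x})$. Moreover,

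$$E(G)=G_0-\varepsilon E(w_3)\zeta+\varepsilon E(w_3)\zeta=G_0.$$

On $E_1\cap\{w_3>0\}$, both $X_1$ and $X_3$ have positive mass. They agree at one end point of $D$ and differ at the other. So $G$ clusters locally. ∎

### A.6. Proof of Proposition 1

Condition on which individuals share a draw from $q$ in the Pólya urn. Duplicates do not affect $K(x)$ or $K(x,t)$, so we may take the fields $L_i$ to be independent.

Let $N_i(t)$ be the number of labels that $\gamma_i$ takes in $B(x,t)$, and join these labels by a tree with $N_i(t)-1$ edges. Individuals in one block of $\Pi(x,t)$ have labels at $x$ in one component of the union of the trees. Hence

$$K(x)-K(x,t)\le\sum_i\{N_i(t)-1\}.$$

Fix $\kappa<h<\min(\nu_q,1)$. Let $M_i$ be the $h$-Hölder constant of $L_i$ on $B(x,1)$, and let $d_i$ be the distance from $L_i(x)$ to the nearest threshold $\Phi^{-1}(j/k)$. The event $N_i(t)\ge2$ requires $M_it^h\ge d_i$. The event $N_i(t)\ge3$ requires $M_it^h\ge c$. Therefore

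$$e^{\kappa\Lambda(x)}\le\prod_iC(1+M_i)^C(1+d_i^{-\kappa/h}).$$

The factors are independent. Each is integrable by Hölder's inequality, since $M_i$ has all moments and $d_i$ has a bounded density. Thus $\kappa(\Pi)\ge\min(\nu_q,1)$.

Conversely, with positive probability individuals $2,\ldots,n$ share a draw that equals label 1 throughout $B(x,1)$, while individual 1 has an independent draw. Take $|y-x|=t/2$. By (1), the standard deviation of $L_1(x)-L_1(y)$ is at least $ct^{\min(\nu_q,1)}$ for small $t$. The bivariate normal probability of $L_1(y)<\Phi^{-1}(1/k)<L_1(x)$ is at least a constant times this standard deviation. When these events occur, $\Lambda(x)\ge\log(1/t)$, by continuity of $L_1$. Hence $\kappa(\Pi)\le\min(\nu_q,1)$. ∎
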